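# Minimax optimal robust PCA with compressed data

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust principal component analysis with compressed data, one observes $Y\approx(L+S)\cdot C$. Here $L\in\mathbb R^{n\times d}$ has rank $r$ and bounded entries, $S$ has $s$ nonzero entries per row, and $C$ reduces the dimension from $d$ to $m$. The error bound of Ha and Barber for recovering $(LC,S)$ charges a non-identifiability cost to all $sn$ outliers, even without noise. We give a polynomial-time estimator that pays this cost only for the outliers in the $rs$ most corrupted columns. It needs no incoherence assumption and no knowledge of the column counts, and it works for random compression with $m\gtrsim r+s\log(ed/s)$. For evenly spread outliers the cost falls by a factor of order $d/(rs)$. For $m\le d/2$ we prove a matching lower bound, which determines the minimax rate up to a universal constant.

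## 1 Introduction

Robust principal component analysis (RPCA) describes an $n\times d$ data matrix as a low-rank trend $L^\star$ plus a sparse matrix of outliers $S^\star$ [4, 6]. Ha and Barber [9] studied the case where storage, communication or privacy constraints leave access only to
$$Y=(L^\star+S^\star)\cdot C+Z\in\mathbb R^{n\times m},\tag{1}$$
where $C\in\mathbb R^{d\times m}$ is known and $Z$ is noise. The targets are $S^\star$ and $P^\star=L^\star C$, and the loss is
$$\mathrm{Err}=\|\widehat P-P^\star\|_{\mathsf F}^2+\|\widehat S-S^\star\|_{\mathsf F}^2 .$$

Suppose that $L^\star$ has rank $r$, that $S^\star$ has $s$ nonzero entries per row, and that $\|P^\star C^\top\|_\infty\le\alpha$. Under a restricted eigenvalue condition, their Theorem 1 shows that a convex program achieves
$$\mathrm{Err}\lesssim r\|Z\|^2+sn\|ZC^\top\|_\infty^2+sn\,\alpha^2 .\tag{2}$$
For random $C$, noise variance at most $\sigma_{\max}^2$, $\|L^\star\|_\infty\le\alpha_0$ and $m\gtrsim s\log(nd)$, their Theorem 2 gives
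$$\mathrm{Err}\lesssim\frac dm\sigma_{\max}^2\big(r(n+m)+sn\log(nd)\big)+\frac dm\alpha_0^2\log(nd)\cdot sn.\tag{3}$$
The last term, which we call the spikiness term, remains when there is no noise. At the strongest permitted compression it has order $\alpha_0^2nd$, the largest possible value of $\|L^\star\|_{\mathsf F}^2$.

In this paper we improve both bounds and show that the result is optimal.

- We replace $sn$ in the spikiness term by $N^\star$, the number of outliers in the $rs$ most corrupted columns. If no column has more than $k$ outliers, then $N^\star\le s\min\{n,rk\}$.
- We reduce $\log(nd)$ to $\log(ed/s)$, both in the error and in the condition on $m$, when constant confidence is enough.
- We prove matching lower bounds. The case $k=n$ gives the minimax rate over the class studied in [9].

For example, take $n=d$, bounded $r,s,k$, $m\asymp\log d$, and no noise. Then (3) has order $\alpha_0^2d^2$, while our bound and the minimax rate have order $\alpha_0^2d$.

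A spikiness term proportional to the total number of outliers goes back to Agarwal et al. [1]. They proved it optimal for uncompressed data when only this total is constrained; see also [19]. Under incoherence assumptions on the singular vectors, it can be removed for uncompressed data and for generic measurements of the whole matrix [5, 18, 21]. Exact recovery in the noiseless version of (1) is also known under incoherence [13, 16]. Those results do not cover the bounded matrices considered here, for which (2) and (3) are the best earlier bounds that we know.

Our method builds on iterative hard thresholding [3], alternating projections [15], and truncation by rows and columns [20]. Zhang et al. [21] use such steps together with an $\ell_\infty$ constraint. Bounding the spectral norm of a sparse matrix by its row and column counts is an idea from [6, 10]. The obstacle under compression is that multiplication by $C$ can inflate the spectral norm by a factor $\sqrt{d/m}$. Our main technical tool, Lemma 3, controls this effect simultaneously for all matrices with sparse rows.

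**Notation** We write $\|M\|$, $\|M\|_{\mathsf F}$ and $\|M\|_\infty$ for the spectral, Frobenius and entrywise maximum norms, and $\|M\|_0$ for the number of nonzero entries. The matrix $M_\Omega$ agrees with $M$ on $\Omega$ and is zero elsewhere. The map $\mathrm{clip}_u$ projects each entry onto $[-u,u]$, and $\mathrm{ex}_u(M)$ has entries $(|M_{ij}|-u)_+$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Throughout, $\ell=\log(ed/s)$.

## 2 Problem and method

We observe (1), where $m\le d$, $\operatorname{rank}(L^\star)\le r$, and every row of $S^\star$ has at most $s$ nonzero entries. Here $r\geq 1$ and $1\le s\le d$. The outliers may be arbitrarily large. Define
$$N^\star=\max\Big\{1,\ \max_{J\subset[d],\,|J|\le rs}\|S^\star_{*J}\|_0\Big\}\le sn .$$

We use two norms. The norm $\|M\|_{\mathsf{lr}}$ is the $\ell_2$ norm of the $2r$ largest singular values of $M$. The norm $\|M\|_{\mathsf{sp}}$ is the Frobenius norm of what remains after keeping the $2s$ largest entries of each row. ("Largest" always refers to magnitude.) They equal the maximum of $\langle M,A\rangle$ over $\|A\|_{\mathsf F}\le1$, with $A$ of rank at most $2r$ or with $2s$-sparse rows, respectively.

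### 2.1 The estimator

For an integer $N\ge1$, put $k_N=\lfloor N/(rs)\rfloor$. The operator $\Pi_N$ has two stages, each of which sets to zero the entries that it does not keep.

1. Keep the $s$ largest entries of each row.
2. In the resulting matrix, keep the $k_N$ largest entries of each column, together with the $N$ largest of all the other entries.

Let $\mathcal H_r$ denote a best rank-$r$ approximation, and fix $\alpha>0$. Starting from $S^0=0$, iterate
$$P^t=\mathcal H_r(Y-S^tC),\qquad S^{t+1}=\Pi_N\Big(S^t+(Y-S^tC)C^\top-\mathrm{clip}_\alpha(P^tC^\top)\Big).\tag{4}$$
Let $(P_N,S_N)$ be the iterate at time $T=\lceil\log_2(\sqrt{sn}+\|Y\|_{\mathsf F}/\alpha)\rceil$.

We run (4) for each $N\in\{1,2,4,\dots,2^{\lceil\log_2(sn)\rceil}\}$. The estimator $(\widehat P,\widehat S)$ is the pair $(P_N,S_N)$ that minimizes
$$\|Y-P_N-S_NC\|_{\mathsf F}^2+\mathrm{pen}(N),\qquad \mathrm{pen}(N)=\|\mathrm{ex}_\alpha(P_NC^\top)\|_{\mathsf{sp}}^2+\alpha^2N.\tag{5}$$
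The inputs are $(r,s,\alpha)$. Neither $N^\star$ nor the noise level is needed. Each iteration consists of one singular value decomposition, matrix products and sorting.

### 2.2 Models for compression and noise

We use the two random compression models of [9]. In the *Gaussian model*, the $C_{ij}$ are i.i.d. $N(0,1/m)$. In the *orthogonal model*, $C=\sqrt{d/m}\,U$, where $U$ is uniform among $d\times m$ matrices with orthonormal columns. The pair $(L^\star,S^\star)$ is fixed before $C$ is drawn.

Random noise takes the form
$$Z=Z_{\mathsf{pre}}C+Z_{\mathsf{post}}.\tag{6}$$
The entries of $Z_{\mathsf{pre}}$ and $Z_{\mathsf{post}}$ are independent of one another and of $C$. They are $\sigma^2_{\mathsf{pre}}$- and $\sigma^2_{\mathsf{post}}$-subgaussian, respectively. We write $\tau^2=\frac dm\sigma_{\mathsf{pre}}^2+\sigma_{\mathsf{post}}^2$.

## 3 Theoretical results

We start with a deterministic bound, apply it to random compression, and then give lower bounds. Proofs are in Appendices A and B.

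### 3.1 Deterministic result

Fix $\delta=1/400$ and $\kappa=34$.

**Definition 1.** The matrix $C$ satisfies the restricted isometry property $\mathsf{RI}$ if $\big|\|C^\top x\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $4s$-sparse $x$. It satisfies the spectral property $\mathsf{SP}$ if
$$\|EC\|_{\mathsf{lr}}\le\delta\|E\|_{\mathsf F}+\kappa\sqrt r\,\|E\|\quad\text{for all $E$ with $2s$-sparse rows.}$$

**Theorem 1.** *Suppose that $C$ satisfies $\mathsf{RI}$ and $\mathsf{SP}$. For every $Z$ and every $\alpha>0$, the estimator (4)–(5) satisfies*
$$\mathrm{Err}\lesssim\|Z\|_{\mathsf{lr}}^2+\|ZC^\top\|_{\mathsf{sp}}^2+\|\mathrm{ex}_\alpha(P^\star C^\top)\|_{\mathsf{sp}}^2+N^\star\alpha^2 .$$
*In particular, if $\alpha\ge\|P^\star C^\top\|_\infty$, then*
$$\mathrm{Err}\lesssim r\|Z\|^2+sn\|ZC^\top\|_\infty^2+N^\star\alpha^2 .$$
*Under $\mathsf{RI}$ alone, both bounds hold with $sn$ in place of $N^\star$.*

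*Remark* 1. These conditions ask more of $C$ than the restricted eigenvalue condition behind (2). Random compression satisfies them, and Theorem 3(c) shows that some further condition is necessary. One can also keep both guarantees. Theorem 1 of [9] places $(P^\star,S^\star)$ in an explicit ellipsoid around the convex solution. Projecting our estimate onto that ellipsoid cannot increase its error, and the result obeys their bound up to a factor of 4.

### 3.2 Results for random compression with subgaussian noise

**Theorem 2.** *Assume either model for $C$, the noise model (6), and $\|L^\star\|_\infty\le\alpha_0$ with $\alpha_0>0$. There are universal constants $c,c',c''>0$ such that the following holds. Choose $\Lambda\ge\ell$ and set $\alpha=8\alpha_0\sqrt{d\Lambda/m}$. If $m\ge c(s\ell+\Lambda)$, then with probability at least $1-c''e^{-\Lambda}$,*
$$\mathrm{Err}\le c'\Big[\tau^2\big(r(n+m)+sn\ell\big)+\frac dm\alpha_0^2\Lambda\big(\bar N+nde^{-5\Lambda}\big)\Big],\tag{7}$$
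*where $\bar N=N^\star$ if $m\ge cr$, and $\bar N=sn$ otherwise.*

*Remark* 2. Take $\Lambda=1+\log(nd)$. Up to constants, the hypotheses then follow from those of [9, Theorem 2], and the failure probability is the same. Since $nde^{-5\Lambda}\le1$, the bound (7) is never larger in order than (3). When $m\ge cr$, its spikiness term is smaller by the factor $sn/N^\star$. This factor is at least of order $d/(rs)$ if each column has $O(ns/d)$ outliers.

*Remark* 3. A better analysis of the convex program, tuned as in [9], could not give this gain. That program constrains $\|PC^\top\|_\infty\le\alpha$ and has $\ell_1$ penalty $\lambda\ge4\alpha$. Take $L^\star=0$ and $Z=0$. Give $S^\star$ exactly $s$ entries equal to $\alpha/2$ in each row, spread evenly over the columns. If $m\ge16s\log(nd)$, then (13) below gives $\|YC^\top\|_\infty\le\alpha$ with probability at least $1-4/(nd)$. Every feasible $P$ then has $\|(Y-P)C^\top\|_\infty<\lambda$. The program therefore returns $\widehat S=0$, and its error is at least $sn\alpha^2/4$.

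### 3.3 Minimax rates

Let $\mathcal F$ be the class of pairs $(L^\star,S^\star)$ such that $\operatorname{rank}(L^\star)\le r$, $\|L^\star\|_\infty\le\alpha_0$, and $S^\star$ has at most $s$ nonzero entries per row and $k$ per column. Here $k$ is an integer with $ns/d\le k\le n$; a smaller $k$ would not leave room for $s$ outliers in every row. Define
$$R=\tau^2sn\ell+\min\{\tau^2r(n+m),\ \alpha_0^2nd\}+\frac dm\alpha_0^2\,\ell\,s\min\{n,rk\}.$$

**Theorem 3.** *Assume either model for $C$, and (6) with Gaussian entries of variances $\sigma^2_{\mathsf{pre}}$ and $\sigma^2_{\mathsf{post}}$. There are universal constants $c,c',c''>0$ such that the following statements hold when $cs\ell\le m\le d/2$.*

*(a) Let $r\le\min\{n,m\}$. For every estimator based on $(Y,C)$, some pair in $\mathcal F$ has $\mathbb P\{\mathrm{Err}\ge c'R\}\ge1/2$.*

*(b) If in addition $m\ge cr$ or $rk\ge n$, then a polynomial-time estimator has $\mathbb P\{\mathrm{Err}\le c''R\}\ge0.9$ for every pair in $\mathcal F$.*

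*(c) In the Gaussian model with $2m\le r\le d$, the conclusion of (a) holds with $\frac dm\alpha_0^2\ell\,sn$ in place of $R$, whatever the value of $k$.*

*Remark* 4. For orthogonal $C$ with $m=d$, Theorem 1 applies with $\alpha=\alpha_0$, and the spikiness term has no logarithm. By part (a), both the logarithm and the factor $d/m$ are unavoidable once $m\le d/2$. By part (c), the condition $m\gtrsim r$ for our improvement has the right order.

## 4 Discussion

Under random compression, a rank-$r$ component can conceal only about as many outliers as lie in $rs$ columns. The estimator (4)–(5) adapts to this number and attains the minimax rate. Our bounds leave the exact rate open when $d/2<m\le d$, and when $r$ is within a constant factor of $m$ while $rk<n$. Unlike the convex program, the estimator takes $r$ and $s$ as inputs. We have not optimized the constants or studied numerical performance.

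## A Proofs of theorems

### A.1 Proof of Theorem 1

**Background** For $E$ with $2s$-sparse rows and any $M\in\mathbb R^{n\times m}$, property $\mathsf{RI}$ gives
$$\sqrt{1-\delta}\,\|E\|_{\mathsf F}\le\|EC\|_{\mathsf F}\le2\|E\|_{\mathsf F},\quad\|E(I-CC^\top)\|_{\mathsf{sp}}\le\delta\|E\|_{\mathsf F},\quad\|MC^\top\|_{\mathsf{sp}}\le2\|M\|_{\mathsf F}.\tag{8}$$
The middle bound holds because principal submatrices of $I-CC^\top$ of size at most $4s$ have norm at most $\delta$. The last bound is dual to the first.

Let $\mathcal I_N$ be the family of index sets that have at most $s$ entries per row, and have at most $k_N$ entries per column once at most $N$ *exceptional* entries are removed. The output of $\Pi_N$ has support in $\mathcal I_N$. If $N\ge N^\star$, then so does $S^\star$: its $rs$ most corrupted columns hold at most $N$ entries, so every other column holds at most $k_N$.

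Let $N_0$ be the smallest power of two that is at least $N^\star$ if $\mathsf{SP}$ holds, and at least $sn$ otherwise. Put
$$\zeta=\|ZC^\top\|_{\mathsf{sp}}+\|\mathrm{ex}_\alpha(P^\star C^\top)\|_{\mathsf{sp}},\qquad\varepsilon=\|Z\|_{\mathsf{lr}}+\zeta+\kappa\alpha\sqrt{N_0}.$$
It suffices to show that $\mathrm{Err}\lesssim\varepsilon^2$. We use two lemmas.

**Lemma 1.** *If $\operatorname{supp}(S)\in\mathcal I_N$, then for every $H$ and every $u\ge0$,*
$$\big\|\mathrm{ex}_{4u}\big(\Pi_N(S+H)-S\big)\big\|_{\mathsf F}\le3\|\mathrm{ex}_u(H)\|_{\mathsf{sp}}.$$

**Lemma 2.** *Let $F$ be supported on $\Omega\cup\Omega'$, where $\Omega\in\mathcal I_N$ and $\Omega'\in\mathcal I_{N_0}$. Then for every $u\ge0$,*
$$\|FC\|_{\mathsf{lr}}\le\delta\|F\|_{\mathsf F}+2\kappa u\big(\sqrt N+\sqrt{N_0}\big)+2\|\mathrm{ex}_u(F)\|_{\mathsf F}.$$

**One iteration** Consider the run with $N=N_0$. Write $E^t=S^t-S^\star$ and $\Delta^t=P^t-P^\star$, with Frobenius norms $e_t$ and $p_t$.

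We have $Y-S^tC=P^\star+(Z-E^tC)$. Comparing the best approximation $P^t$ with $P^\star$ gives $p_t^2\le2\langle\Delta^t,Z-E^tC\rangle$. Since $\Delta^t$ has rank at most $2r$,
$$p_t\le2\|Z\|_{\mathsf{lr}}+2\|E^tC\|_{\mathsf{lr}}.\tag{9}$$

The argument of $\Pi_N$ in (4) equals $S^\star+B+W$, where
$$B=\mathrm{clip}_\alpha(P^\star C^\top)-\mathrm{clip}_\alpha(P^tC^\top),$$
$$W=E^t(I-CC^\top)+ZC^\top+P^\star C^\top-\mathrm{clip}_\alpha(P^\star C^\top).$$
Entrywise, $|B|\le2\alpha$ and $|B|\le|\Delta^tC^\top|$. By (8), $\|B\|_{\mathsf{sp}}\le2p_t$ and $\|W\|_{\mathsf{sp}}\le\delta e_t+\zeta$. Lemma 1 with $u=0$ gives
$$e_{t+1}\le3\|B\|_{\mathsf{sp}}+3\delta e_t+3\zeta\le6p_t+3\delta e_t+3\varepsilon.\tag{10}$$

Since $\mathrm{ex}_{2\alpha}(B+W)\le|W|$ entrywise, Lemma 1 with $u=2\alpha$ gives $\|\mathrm{ex}_{8\alpha}(E^{t+1})\|_{\mathsf F}\le3\delta e_t+3\zeta$. Apply Lemma 2 to $E^{t+1}$ with $u=8\alpha$, and substitute into (9):
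$$p_{t+1}\le2\delta e_{t+1}+12\delta e_t+64\varepsilon.$$

**Contraction** Put $\Phi_t=e_t+16p_t$. The last two displays and $\delta=1/400$ yield
$$\Phi_{t+1}\le(1+32\delta)(6p_t+3\delta e_t+3\varepsilon)+192\delta e_t+1024\varepsilon\le\tfrac12\Phi_t+1028\varepsilon .$$
For the starting point, (8) and the identity $S^\star C=Y-P^\star-Z$ give
$$(1-\delta)e_0\le\|S^\star CC^\top\|_{\mathsf{sp}}\le2\|Y\|_{\mathsf F}+\alpha\sqrt{2sn}+\zeta .\tag{11}$$
Also $p_0\le2\varepsilon+4e_0$ by (9). The choice of $T$ ensures $2^{-T}(\|Y\|_{\mathsf F}+\alpha\sqrt{sn})\le\alpha\le\varepsilon$. Hence $\Phi_T\lesssim\varepsilon$.

**Basic inequality** For any run, let $\Delta=P_N-P^\star$, $E=S_N-S^\star$, $D=\Delta+EC$ and $x^2=\|\Delta\|_{\mathsf F}^2+\|E\|_{\mathsf F}^2$. The criterion (5), minus $\|Z\|_{\mathsf F}^2$, equals
$$\|D\|_{\mathsf F}^2-2\langle Z,D\rangle+\mathrm{pen}(N).$$
Moreover $|\langle Z,D\rangle|\le\|Z\|_{\mathsf{lr}}\|\Delta\|_{\mathsf F}+\|ZC^\top\|_{\mathsf{sp}}\|E\|_{\mathsf F}\le\varepsilon x$.

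For $N=N_0$ we have $x\lesssim\varepsilon$, $\|D\|_{\mathsf F}\lesssim\varepsilon$, and $\mathrm{pen}(N_0)\le(\zeta+2p_T)^2+\varepsilon^2\lesssim\varepsilon^2$. From now on let $N$ be the selected value. Comparing it with $N_0$ gives
$$\|D\|_{\mathsf F}^2+\mathrm{pen}(N)\lesssim\varepsilon^2+\varepsilon x .$$

**Strong convexity** Let $F$ be the restriction of $\Delta C^\top$ to the support of $E$. Entrywise,
$$\mathrm{ex}_{2\alpha}(F)\le\mathrm{ex}_\alpha(P_NC^\top)+\mathrm{ex}_\alpha(P^\star C^\top).$$
Lemma 2 with $u=2\alpha$ therefore gives $\|FC\|_{\mathsf{lr}}\le\delta\|F\|_{\mathsf F}+\beta$, where $\beta^2\lesssim\mathrm{pen}(N)+\varepsilon^2$. Since $\|F\|_{\mathsf F}\le2\|\Delta\|_{\mathsf F}$ by (8),
$$\|F\|_{\mathsf F}^2=\langle\Delta,FC\rangle\le2\delta\|\Delta\|_{\mathsf F}^2+\beta\|\Delta\|_{\mathsf F}.$$
Now $2\langle\Delta,EC\rangle=2\langle F,E\rangle\ge-2\|F\|_{\mathsf F}^2-\frac12\|E\|_{\mathsf F}^2$, and so
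$$\|D\|_{\mathsf F}^2\ge(1-4\delta)\|\Delta\|_{\mathsf F}^2-2\beta\|\Delta\|_{\mathsf F}+(\tfrac12-\delta)\|E\|_{\mathsf F}^2\ge\tfrac14x^2-2\beta^2 .$$

**Conclusion** Together with the basic inequality, this gives $x^2\lesssim\varepsilon^2+\varepsilon x$. Hence $\mathrm{Err}=x^2\lesssim\varepsilon^2$. The second bound of the theorem follows from $\|Z\|_{\mathsf{lr}}^2\le2r\|Z\|^2$ and $\|ZC^\top\|_{\mathsf{sp}}^2\le2sn\|ZC^\top\|_\infty^2$. ∎

### A.2 Proof of Theorem 2

We use the following bound from [9, Lemma 7]. In either model, for a fixed vector $w$ and any $t>0$,
$$\mathbb P\Big\{\big|\|C^\top w\|_2^2-\|w\|_2^2\big|>t\|w\|_2^2\Big\}\le2e^{-m\min\{t,t^2\}/8}.\tag{12}$$
For unit vectors $v$ and $w$, applying this to $v\pm w$ gives
$$\mathbb P\{|v^\top(CC^\top-I)w|>t\}\le4e^{-m\min\{t,t^2\}/8}.\tag{13}$$

**Lemma 3.** *There are universal constants $c,c_1>0$ such that the following holds in either model. If $m\ge cs\ell$, then $\mathsf{RI}$ holds with probability at least $1-2e^{-c_1m}$. If also $m\ge cr$, then $\mathsf{SP}$ holds with probability at least $1-e^{-rm}$.*

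It remains to bound the first three terms in Theorem 1.

**Noise** By [7, Theorem II.13], the singular values of a standard Gaussian $d\times m$ matrix lie within $\sqrt m+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$. So in either model, $\|C\|^2\le12d/m$ with probability at least $1-2e^{-m}$. Condition on a $C$ that satisfies this bound and $\mathsf{RI}$. For fixed $M$, the variable $\langle Z,M\rangle$ is then $12\tau^2\|M\|_{\mathsf F}^2$-subgaussian.

By standard net arguments, $\|Z\|$ is at most twice the maximum of $u^\top Zv$ over $9^{n+m}$ pairs of unit vectors. Likewise, $\|ZC^\top\|_{\mathsf{sp}}$ is at most twice the maximum of $\langle Z,EC\rangle$ over $\big(\binom d{2s}5^{2s}\big)^n\le e^{4sn\ell}$ matrices $E$ with $2s$-sparse rows and unit Frobenius norm. Since $\Lambda\le m$, union bounds show that with probability at least $1-2e^{-\Lambda}$,
$$\|Z\|_{\mathsf{lr}}^2\lesssim\tau^2r(n+m),\qquad\|ZC^\top\|_{\mathsf{sp}}^2\lesssim\tau^2(sn\ell+\Lambda).\tag{14}$$

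**Clipping** Each entry satisfies $|(P^\star C^\top)_{ij}|\le\alpha_0+\alpha_0\sqrt d\,|\xi_{ij}|$, where $\xi_{ij}$ obeys the tail bound (13). Put $t_0=7\sqrt{\Lambda/m}\le1$, so that $\alpha\ge\alpha_0+\alpha_0\sqrt d\,t_0$. For $t\ge t_0$ we have $\min\{t,t^2\}\ge t_0t$. Therefore
$$\mathbb E(|\xi_{ij}|-t_0)_+^2\le\int_0^\infty8u\,e^{-mt_0(t_0+u)/8}\,du\le\frac{11}{m}e^{-6\Lambda}.$$
By Markov's inequality, with probability at least $1-e^{-\Lambda}$,
$$\|\mathrm{ex}_\alpha(P^\star C^\top)\|_{\mathsf F}^2\le11\,\frac dm\alpha_0^2\cdot nde^{-5\Lambda}.\tag{15}$$
Substituting (14) and (15) into Theorem 1 proves (7). Since $m\ge c\Lambda$, the total failure probability is $O(e^{-\Lambda})$. ∎

### A.3 Proof of Theorem 3

By taking $c$ large, we may assume that $m$, $d/s$ and $\ell$ exceed any fixed constant. Below, $\theta>0$ is a sufficiently small universal constant.

**Upper bound** Take $\Lambda=\ell$ in Theorem 2. Then $nde^{-5\ell}\le ns^2/d\le sk$, and under the hypotheses of (b) we have $\bar N\le s\min\{n,rk\}$. This proves (b) when $\tau^2r(n+m)\le\alpha_0^2nd$.

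Otherwise, output $\widehat P=0$ together with the matrix $S_N$ from the run with $N\ge sn$. Use $\|B\|_{\mathsf{sp}}\le2\alpha\sqrt{2sn}$ in the first inequality of (10). With (11), this gives $e_T\lesssim\zeta+\alpha\sqrt{sn}$. By (14), (15) and $s\ell\le m$, we obtain $e_T^2\lesssim\tau^2sn\ell+\alpha_0^2nd$. Finally, $\mathbb E\|P^\star\|_{\mathsf F}^2\le\alpha_0^2nd$, so Markov's inequality completes the proof of (b).

**Reduction for the lower bounds** We use the following form of Fano's inequality (see [8]). Suppose that under a prior $\pi$, every fixed guess has loss below $\rho$ with probability at most $e^{-M}$, where $M\ge8$. Suppose also that the Kullback–Leibler (KL) divergence from the law of the data to some fixed law $\mathbb Q$ has $\pi$-average at most $M/8$. Then every estimator has loss below $\rho$ with probability at most $(M/8+\log2)/M\le1/4$. This follows from the data processing inequality, by comparing the joint law with $\pi\otimes\mathbb Q$.

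Our priors are supported on $\mathcal F$ and do not depend on $C$. We apply Fano's inequality conditionally on $C$, on an event of probability at least $0.9$. Averaging then gives a fixed pair in $\mathcal F$ whose loss is at least $\rho$ with probability at least $1/2$. It is enough to treat the three terms of $R$ separately, and we may assume $\tau>0$ for the first two.

For $p\ge r$, let $G_p\in\{0,1\}^{r\times p}$ have rows with disjoint supports, each containing $\lfloor p/r\rfloor$ ones.

**Lemma 4.** *Let $cs\ell\le m\le d/2$. With probability at least $0.95$, $\mathsf{RI}$ holds, all singular values of $C$ are $\asymp\sqrt{d/m}$, and*
$$\|Cu\|_1\gtrsim(d/\sqrt m)\|u\|_2\quad\text{for all }u\in\mathbb R^m.\tag{16}$$
*If $r\le m$, the event can be chosen so that also $\|G_dC\|^2\lesssim d/r$ and $\|G_dC\|_{\mathsf F}^2\asymp d$.*

On this event, the rows of $Z$ are independent Gaussian vectors whose covariance has smallest eigenvalue $\gtrsim\tau^2$. Hence, for any fixed matrix $A$,
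$$\mathrm{KL}(A+Z\,\|\,Z)\lesssim\|A\|_{\mathsf F}^2/\tau^2.\tag{17}$$

**A prior on supports** Let $q=\lfloor d/s\rfloor$, and fix $s$ disjoint groups of $q$ columns. For $b\le q/2$, a *bundle* is a random $b\times d$ binary matrix built as follows. Independently in each group, assign distinct uniformly random columns to the $b$ rows, and put ones in those positions. A bundle has $s$ ones per row and at most one per column.

Let $V$ stack $w$ independent bundles, and let $h=wbs$. We claim that for every fixed matrix $A$,
$$\mathbb P\{\|A-V\|_{\mathsf F}^2<h/4\}\le2^h(2/q)^{h/2}\le e^{-h\ell/4}.\tag{18}$$
In each of the $h$ row–group cells, guess the position of the one by a maximal entry of $A$. A wrong guess contributes at least $1/2$ to $\|A-V\|_{\mathsf F}^2$, so the event requires more than $h/2$ correct guesses. Any $g$ specified guesses are all correct with probability at most $(2/q)^g$. A union bound gives the first inequality, and the second holds because $q$ is large.

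Note also that $k\lfloor q/2\rfloor\ge kd/(3s)\ge n/3$. Matrices with fewer than $n$ rows will be padded with zero rows.

**First term** Take
$$b=\min\{n,\lfloor q/2\rfloor\},\qquad w=\min\{k,\lfloor n/b\rfloor\},\tag{19}$$
so that $h\ge sn/3$. Let $L^\star=0$ and $S^\star=\gamma V$, with $\gamma^2=\theta\tau^2\ell$. By (8) and (17), the divergence is $\lesssim\theta h\ell$. Fano's inequality and (18) give the loss $\gamma^2h/4\gtrsim\tau^2sn\ell$.

**Second term** Let $S^\star=0$, and let $\Xi$ have independent uniform signs. If $m\ge n$, take $L^\star=\gamma G_n^\top\Xi$ with $\Xi$ of size $r\times d$. If $m<n$, take $L^\star=\gamma\,\Xi G_d$ with $\Xi$ of size $n\times r$. In both cases $P^\star=\gamma\mathcal A(\Xi)$ for a linear map $\mathcal A$. By Lemma 4, its Hilbert–Schmidt and operator norms satisfy
$$\|\mathcal A\|_{\mathsf{HS}}^2\asymp nd,\qquad\|\mathcal A\|_{\mathsf{HS}}^2/\|\mathcal A\|^2\gtrsim r(n+m).$$
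The small-ball inequality [17, Corollary 2.4] states that, for a universal $c_2>0$ and every fixed $A$,
$$\mathbb P\big\{\|\mathcal A(\Xi)-A\|_{\mathsf F}<\tfrac12\|\mathcal A\|_{\mathsf{HS}}\big\}\le2\exp\big(-c_2\|\mathcal A\|_{\mathsf{HS}}^2/\|\mathcal A\|^2\big).$$
Choose $\gamma^2=\min\{\alpha_0^2,\ \theta\tau^2r(n+m)/(nd)\}$. By (17), the average divergence is $\lesssim\theta r(n+m)$. Fano's inequality gives a loss $\gtrsim\gamma^2nd$, which is the second term of $R$ up to a constant.

**Third term** Here we hide the outliers inside a bounded random low-rank component. The next lemma lets a bounded distribution play the role of Gaussian noise.

**Lemma 5.** *Let $f(x)=\cos^2(\pi x/2)\mathbf 1\{|x|\le1\}$ and $0<\eta\le1/2$. There is a density $g$ such that $\mathrm{KL}(f(\cdot-z)\,\|\,g)\lesssim\eta^2$ for all $|z|\le\eta$.*

Take $w=1$ and $b=\min\{r,\lfloor n/k\rfloor,\lfloor q/2\rfloor\}$, so that $bk\ge\min\{n,rk\}/3$. Let $\Xi\in\mathbb R^{b\times d}$ have i.i.d. entries with density $f$, independent of $V$. Put $\gamma^2=\theta\frac dm\alpha_0^2\ell$. Form $L^\star$ from $\alpha_0\Xi$, and $S^\star$ from $\gamma V$, by repeating each row $k$ times. This pair belongs to $\mathcal F$.

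The convex set $C^\top[-1,1]^d$ has support function $u\mapsto\|Cu\|_1$. By (16), it contains a centered Euclidean ball of radius $\gtrsim d/\sqrt m$; this is the Kashin representation of [12]. The rows of $VC$ have norm at most $2\sqrt s$. Hence for every $V$ there is a matrix $H_V$ with
$$\gamma VC=\alpha_0H_VC,\qquad\|H_V\|_\infty\le\eta,\qquad\eta^2\asymp\frac{\gamma^2sm}{\alpha_0^2d^2}=\frac{\theta s\ell}{d},$$
where $\eta\le1/2$ does not depend on $V$.

Given $C$, the data $Y$ are obtained from $\Xi+H_V$ by a randomized map that does not involve $V$. Let $\mathbb Q$ be the image of $g^{\otimes bd}$ under this map. By Lemma 5 and data processing, the divergence from the law of $Y$ given $V$ to $\mathbb Q$ is $\lesssim bd\eta^2\asymp\theta h\ell$.

Averaging an estimate over the $k$ copies of each row cannot increase its error. Fano's inequality for the parameter $V$, together with (18), therefore gives the loss
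$$k\gamma^2h/4\gtrsim\frac dm\alpha_0^2\,\ell\,s\min\{n,rk\}.$$
This proves (a).

**Large rank** For (c), keep this value of $\gamma$, and take $S^\star=\gamma V$ with $(b,w)$ as in (19). Let $L^\star=\alpha_0\Xi G_d$, where $\Xi\in\mathbb R^{wb\times r}$ has i.i.d. entries with density $f$.

The matrix $G_dC/\sqrt{\lfloor d/r\rfloor}$ follows the Gaussian model in dimension $r\ge2m$. Applying (16) to it shows that $\|G_dCu\|_1\gtrsim\sqrt{dr/m}\,\|u\|_2$ for all $u$. This bound and $\mathsf{RI}$ for $C$ hold together with probability at least $0.9$. As before, $\gamma VC=\alpha_0H_VG_dC$ with $\|H_V\|_\infty\le\eta$, where now $\eta^2\asymp\theta s\ell/r$. The divergence is $\lesssim wbr\eta^2\asymp\theta h\ell$. Fano's inequality gives the loss $\gamma^2h/4\gtrsim\frac dm\alpha_0^2\ell\,sn$. ∎

## B Proofs of lemmas

### B.1 Proof of Lemma 1 (thresholding)

Let $\Omega=\operatorname{supp}(S)$. Each stage of $\Pi_N$ maps an input $X=S+H$ to $X_I$ for some set $I$. For every level set $A=\{e:|X_e|\ge t\}$, we claim that $|I\cap A|\ge|\Omega\cap A|$.

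- In the first stage, $|I\cap A|=\sum_i\min\{s,a_i\}$, where $a_i$ counts the elements of $A$ in row $i$.
- In the second stage, $|I\cap A|=\min\{|A|,\ N+\sum_j\min\{k_N,a'_j\}\}$, where $a'_j$ counts those in column $j$.

Both quantities are at least $|\Omega\cap A|$ because $\Omega\in\mathcal I_N$.

Remove $I\cap\Omega$ from both sets, and match the remaining entries in decreasing order of magnitude. By the claim, this gives an injection $\phi:\Omega\setminus I\to I\setminus\Omega$ with $|X_e|\le|X_{\phi(e)}|=|H_{\phi(e)}|$.

The error $X_I-S$ equals $H$ on $I$ and vanishes outside $I\cup\Omega$. At $e\in\Omega\setminus I$, its magnitude is $|S_e|\le|H_e|+|H_{\phi(e)}|$. Since $(a+a'-2u)_+^2\le2(a-u)_+^2+2(a'-u)_+^2$, summing over entries gives
$$\|\mathrm{ex}_{2u}(X_I-S)\|_{\mathsf F}^2\le3\|\mathrm{ex}_u(H)_{I\cup\Omega}\|_{\mathsf F}^2 .$$
In the first stage, $I\cup\Omega$ has at most $2s$ entries per row, so the right side is at most $3\|\mathrm{ex}_u(H)\|_{\mathsf{sp}}^2$. Now apply the same inequality to the second stage, at level $2u$ and with the first-stage error in place of $H$. ∎

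### B.2 Proof of Lemma 2 (bounded sparse matrices)

By (8), the part $F-\mathrm{clip}_u(F)$ contributes at most $2\|\mathrm{ex}_u(F)\|_{\mathsf F}$. If $N_0\ge sn$, then $\|\mathrm{clip}_u(F)C\|_{\mathsf F}\le2u\sqrt{2sn}\le2\kappa u\sqrt{N_0}$, and we are done.

Otherwise $\mathsf{SP}$ holds. Write $\mathrm{clip}_u(F)=F_1+F_2$, where $F_2$ is the restriction to the exceptional entries of $\Omega$ and $\Omega'$. Then $\|F_2C\|_{\mathsf F}\le2u\sqrt{N+N_0}$.

The matrix $F_1$ is a sum of two matrices with entries bounded by $u$. They have at most $s$ nonzero entries per row, and at most $k_N$ and $k_{N_0}$ per column, respectively. A squared spectral norm is at most the product of the largest absolute row sum and the largest absolute column sum. Therefore
$$\sqrt r\,\|F_1\|\le u\big(\sqrt{rsk_N}+\sqrt{rsk_{N_0}}\big)\le u\big(\sqrt N+\sqrt{N_0}\big).$$
Apply $\mathsf{SP}$ to $F_1$, use $\|F_1\|_{\mathsf F}\le\|F\|_{\mathsf F}$, and add the three contributions. ∎

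### B.3 Proof of Lemma 3 (properties of random compression)

Property $\mathsf{RI}$ follows as in [2]. Apply (12) with $t=\delta/2$ to $1/4$-nets of the unit spheres on all supports of size $4s$. These nets have at most $\binom d{4s}9^{4s}\le e^{8s\ell}$ points in total.

For $\mathsf{SP}$, first fix $O\in\mathbb R^{m\times2r}$ with orthonormal columns, and put $X=CO$. For every function $\psi$ that is 1-Lipschitz in the Frobenius norm,
$$\mathbb P\{\psi(X)\ge\mathbb E\psi(X)+t\}\le e^{-mt^2/48}.\tag{20}$$
In the Gaussian model this is Gaussian concentration. In the orthogonal model, $\sqrt{m/d}\,X$ is distributed as the first $2r$ columns of a uniform element of $SO(d)$. On that group, a $K$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-(d-2)t^2/(24K^2)}$ [14, Theorem 5.17], which gives (20).

Consider the closed set
$$\mathcal K=\big\{X'\in\mathbb R^{d\times2r}:\ \|X'^\top x\|_2\le\tfrac\delta2\|x\|_2\text{ for all $2s$-sparse }x\big\}.$$
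For a unit vector $x$, we have $\mathbb E\|X^\top x\|_2\le\sqrt{2r/m}\le\delta/8$. Apply (20) with $t=\delta/8$ over $1/2$-nets of the $2s$-sparse unit vectors, which have at most $e^{4s\ell}$ points in total. This shows that $\mathbb P\{X\in\mathcal K\}\ge1/2$.

Let $\psi$ be the Frobenius distance to $\mathcal K$. Applying (20) to $-\psi$ gives $\mathbb E\psi(X)\le\sqrt{48(\log2)/m}\le1$. Applying it to $\psi$ then gives
$$\mathbb P\{\psi(X)>17\sqrt r\}\le e^{-5rm}.$$
Outside this event, $X=X'+X''$ with $X'\in\mathcal K$ and $\|X''\|_{\mathsf F}\le17\sqrt r$. So for all $E$ with $2s$-sparse rows simultaneously,
$$\|ECO\|_{\mathsf F}\le\|EX'\|_{\mathsf F}+\|E\|\,\|X''\|_{\mathsf F}\le\tfrac\delta2\|E\|_{\mathsf F}+17\sqrt r\,\|E\|.\tag{21}$$

Finally, $\|EC\|_{\mathsf{lr}}$ is the maximum of the seminorm $Q\mapsto\|ECQ\|_{\mathsf F}$ over the spectral-norm unit ball of $\mathbb R^{m\times2r}$. This is at most twice its maximum over a $1/2$-net of that ball, which has at most $5^{2rm}$ points. By polar decomposition, each net point has the form $OQ'$ with $O$ as above and $\|Q'\|\le1$, so (21) applies to it. A union bound proves $\mathsf{SP}$, with failure probability at most $5^{2rm}e^{-5rm}\le e^{-rm}$. ∎

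### B.4 Proof of Lemma 4 (the event for the lower bounds)

Each statement holds with probability tending to one as $c$ grows. Property $\mathsf{RI}$ comes from Lemma 3. The singular values equal $\sqrt{d/m}$ in the orthogonal model. In the Gaussian model, they are controlled by the bound from [7] quoted in Section A.2, since $m\le d/2$.

Kashin's theorem [11] concerns a uniformly random subspace of $\mathbb R^d$ of dimension at most $d/2$. It states that, with probability tending to one as $d\to\infty$, every $x$ in the subspace satisfies $\|x\|_1\gtrsim\sqrt d\,\|x\|_2$. The column span of $C$ is such a subspace in both models, which proves (16).

For the last claim, write $G_d=\sqrt{\lfloor d/r\rfloor}\,O$, where $O$ has orthonormal rows. Apply (12) with $t=24$ over a $1/2$-net of the unit sphere of the row space of $O$. The net has at most $5^r\le5^m$ points, so $\|OC\|\le10$ with probability at least $1-2e^{-m}$. By (12) with $t=1/2$, every row of $OC$ has squared norm in $[1/2,3/2]$ with probability at least $1-2me^{-m/32}$. ∎

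### B.5 Proof of Lemma 5 (shifts of a bounded density)

Let $g=(1-\eta^2)f+\frac{\eta^2}{4}\mathbf 1_{[-2,2]}$. On $[-2,2]$, which contains the support of $f(\cdot-z)$, we have $g\ge(f+\eta^2)/4$ and $|f-g|\le\eta^2$.

The derivative $f'$ is Lipschitz on $\mathbb R$ and satisfies $(f')^2\le\pi^2f$. By Taylor's theorem,
$$\big(f(x-z)-g(x)\big)^2\lesssim\eta^2f(x)+\eta^4\lesssim\eta^2g(x)\quad\text{for }|x|\le2 .$$
Dividing by $g$ and integrating bounds the $\chi^2$ divergence by $O(\eta^2)$. The KL divergence is at most the $\chi^2$ divergence. ∎

## References

[1] A. Agarwal, S. Negahban and M. J. Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. *Ann. Statist.* 40, 2012.

[2] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28, 2008.

[3] T. Blumensath and M. E. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.* 27, 2009.

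[4] E. J. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM* 58, 2011.

[5] J. Chai and J. Fan. Structured matrix learning under arbitrary entrywise dependence and estimation of Markov transition kernel. arXiv:2401.02520.

[6] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo and A. S. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.* 21, 2011.

[7] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[8] J. C. Duchi and M. J. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

[9] W. Ha and R. F. Barber. Robust PCA with compressed data. *NIPS*, 2015.

[10] D. Hsu, S. M. Kakade and T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inform. Theory* 57, 2011.

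[11] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977. See also S. J. Szarek, On Kashin's almost Euclidean orthogonal decomposition of $\ell_1^n$, *Bull. Acad. Polon. Sci.* 26, 1978.

[12] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory* 56, 2010.

[13] M. Mardani, G. Mateos and G. B. Giannakis. Recovery of low-rank plus compressed sparse matrices with application to unveiling traffic anomalies. *IEEE Trans. Inform. Theory* 59, 2013.

[14] E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[15] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain. Non-convex robust PCA. *NIPS*, 2014.

[16] S. Rambhatla, X. Li, J. Ren and J. Haupt. A dictionary-based generalization of robust PCA with applications to target localization in hyperspectral imaging. arXiv:1902.08304.

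[17] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18, 2013.

[18] J. Tanner and S. Vary. Compressed sensing of low-rank plus sparse matrices. arXiv:2007.09457.

[19] P. Thompson. Outlier-robust additive matrix decomposition. arXiv:2310.19136.

[20] X. Yi, D. Park, Y. Chen and C. Caramanis. Fast algorithms for robust PCA via gradient descent. *NIPS*, 2016.

[21] X. Zhang, L. Wang and Q. Gu. A unified framework for low-rank plus sparse matrix recovery. arXiv:1702.06525.
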